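# Sample-Optimal Partition of Lumpable Networks From Random Walks Requires Quadratic Memory

Claude

*Autonomous unpublished manuscript*

**Abstract**

Online factorization partitions a lumpable network on $m$ vertices from a random walk, using memory nearly linear in $m$. We show that this saving has an unavoidable statistical price, even for a rapidly mixing undirected network with two equal meta-states. Suppose that every wrong partition violates lumpability by a margin $\Delta$. With unrestricted memory, $\Theta(m/\Delta^2)$ transitions are necessary and sufficient. We prove that an algorithm with $S\ge m$ bits needs $\Omega(mD/S)$ times as many, where $D=\min\{m,\Delta^{-1/3}\}$. For $\Delta\le m^{-3}$, attaining the batch rate thus requires $\Omega(m^2)$ bits, the order of the full transition matrix. In this regime, the hard networks can be chosen so that the partition is the second eigenvector, with eigengap $g\le\Delta$. The rate $\widetilde O(m/g^2)$ of a linear-memory Hebbian iteration is then optimal among all algorithms with up to $(mg/\Delta)^2$ bits, although a batch method can beat it by a polynomial factor. The lower bounds are unconditional.

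# 1 Introduction

Transportation systems, communication networks and controlled processes are often observed only through the trajectories they generate. A basic task is to merge their states into a few meta-states that again evolve as a Markov chain. Chains that admit such a reduction are called lumpable [9]. Because the transition matrix may be too large to store, one would like to find the meta-states in one pass over a trajectory.

Yang, Braverman, Zhao and Wang [17] proposed a generalized Hebbian algorithm for this task. For $r$ meta-states it stores $O(mr)$ numbers, against $O(m^2)$ for a batch method. Their asymptotic sample bound scales as the inverse square of an eigengap. Lumpability, however, is an exact linear constraint on a discrete object, and it can identify the partition even when the eigengap is tiny. This raises the question of whether a better online method could dispense with the eigengap and keep the small memory.

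We show that it cannot. We construct networks with two meta-states whose partition is a sign vector in the kernel of a random matrix. A batch method finds it by testing candidate partitions for lumpability. In the regime of small margins, an algorithm with nearly linear memory needs almost $m$ times as many transitions.

The proof has three steps. We first bound how strongly a small memory can respond to the random matrix during a stretch of the walk. We then reproduce this response using noisy linear measurements of small total energy. Finally, we show that locating the sign vector takes energy proportional to the number of entries of the matrix.

The planted kernel is borrowed from the negatively spiked Wishart model of [2], where it gives evidence of computational hardness. Our response bound adapts the Fisher information argument of [3]. The measurement model is that of adaptive sensing [1, 8], and truncating a likelihood ratio before it becomes large is an idea from [12, 15]. Section 6 compares our results with earlier bounds.

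**Notation:** We write $[p]=\{1,\dots,p\}$ and $J=\mathbf 1\mathbf 1^\top/m$. The symbol $\|\cdot\|$ is the Euclidean or spectral norm, and $\|\cdot\|_F$ is the Frobenius norm. A sign vector is *balanced* if its entries sum to zero. With $\mathrm{Ham}$ denoting Hamming distance, we put $\mathrm{err}(y,z)=\min\{\mathrm{Ham}(y,z),\mathrm{Ham}(y,-z)\}$. The letters $c,C$ denote positive absolute constants. Tildes hide logarithms of $m$, $1/\Delta$ and $1/g$.

# 2 Preliminaries

**Networks and Lumpability:** We consider undirected networks with equal weighted degrees, so the transition matrix $P$ is symmetric. The walk $X_0,\dots,X_n$ starts at a uniform vertex. A balanced $y\in\{\pm1\}^m$ describes two equal blocks. The chain is lumpable with respect to them exactly when $Py$ is a multiple of $y$. The following condition makes the true partition robustly unique.

**Definition 1** (Lumpable With a Margin). *The class $\mathcal L(m,\Delta)$ consists of the pairs $(P,z)$ in which $P$ is symmetric and stochastic, $\|P-J\|\le3/4$, $z$ is balanced, $Pz=\lambda z$ for some $\lambda$, and*

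$$\|Py-ay\|^2\ge\Delta^2\,\mathrm{err}(y,z)\quad\text{for all balanced } y \text{ and all } a\in\mathbb R.\tag{1}$$

**Definition 2** (Lumpable With an Eigengap). *The subclass $\mathcal L(m,\Delta,g)$ also requires that every eigenvalue of $P$ on $\{\mathbf 1,z\}^\perp$ have modulus at most $\lambda-g$.*

In this subclass the top two eigenvectors are $\mathbf 1$ and $z$. Its members are therefore nearly low-rank and lumpable in the sense of [17, Definitions 1 and 2], with $r=2$.

**The Online Partition Problem:** An *$S$-bit algorithm* keeps a state in $\{0,1\}^S$ and updates it on reading each $X_s$. From the last state it computes $\widehat z\in\{\pm1\}^m$. It may use unlimited computation, the time index, the class parameters and a free random string. It *solves* a class if, for every member, $\mathrm{err}(\widehat z,z)\le m/32$ with probability at least $2/3$. Lower bounds for this problem also apply to exact recovery.

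# 3 Method

We describe the hard networks, followed by two algorithms against which the lower bounds will be measured.

## 3.1 Hiding the Partition in a Random Kernel

Let $m$ be a sufficiently large power of two and let $\Delta$ be sufficiently small. Put $D=\min\{m,\Delta^{-1/3}\}$, and let $p$ be the largest power of two not exceeding $D/2$. Thus $p$ exceeds any required absolute constant, and $o(1)$ below refers to $p\to\infty$. Set

$$k=\frac p{1024},\qquad K=\frac m{2p},\qquad \epsilon=C_0\Delta\sqrt p\le C_0p^{-5/2}.\tag{2}$$

Let $\mathcal X$ be the set of balanced $x\in\{\pm1\}^p$ whose first $k$ entries are $+1$ and whose next $k$ entries are $-1$. A *planted pair* $(x,B)$ consists of a uniform $x\in\mathcal X$ and

$$B=G\left(I-\mathbf 1\mathbf 1^\top/p-xx^\top/p\right),$$

where $G\in\mathbb R^{k\times p}$ is an independent standard Gaussian matrix. Let $d_x(y)$ be the Hamming distance from $y$ to $\{\pm x,\pm\mathbf 1\}$. The pair is *regular* if

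$$\max_{i,j}|B_{ij}|\le\log p,\qquad\|B\|\le2\sqrt p,\qquad\|By\|^2\ge c_0p\,d_x(y)\ \text{ for all }y\in\{\pm1\}^p.$$

The absolute constants $c_0$ and $C_0$ are fixed in Lemma 1. The network is built as follows.

**(1)** Draw $K$ independent planted pairs $(x^\gamma,B^\gamma)$, each conditioned to be regular. We use the convention $B^\gamma_{ij}=0$ for $i>k$.

**(2)** Gadget $\gamma\in[K]$ has $p$ *variables* $(\gamma,j)$, with $j\in[p]$. It also has $p$ *checks* $(\gamma,i,t)$, with $i\in[p/2]$ and $t=\pm1$. The partition $z$ gives them the labels $x^\gamma_j$ and $(-1)^i$, respectively.

**(3)** Variables with $j>2k$ are *hidden*, and all other vertices are *public*. Each hidden vertex forms its own cell. The public vertices form two cells according to their labels. Let $\Pi$ be the orthogonal projection that averages over cells. It does not depend on the planted pairs.

**(4)** Let $W$ be the symmetric matrix with entry $(1+\epsilon tB^\gamma_{ij})/p$ between $(\gamma,j)$ and $(\gamma,i,t)$, and with zeros elsewhere. For a parameter $0<g\le\Delta$, set

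$$P=\frac7{16}J+\frac12\Pi+\frac1{16}W+\frac{2g}m zz^\top.\tag{3}$$

## 3.2 A Batch Estimator

Run the walk for $128mN$ steps. Let row $u$ of $\widehat P_1$ be the empirical distribution of the first $N$ successors of $u$. Define $\widehat P_2$ from the next $N$ successors, filling in missing ones arbitrarily. Output the vector $y$ in a minimizer of

$$\big\langle\widehat P_1y-ay,\ \widehat P_2y-ay\big\rangle\quad\text{over balanced }y\text{ and }a\in\mathbb R.\tag{4}$$

Storing either the counts or the successor lists takes $O(\min\{m^2\log N,\ mN\log m\})$ bits. The minimization is by exhaustive search.

## 3.3 A Hebbian Iteration With Finite Precision

As in [17], retain one transition $(u,u')$ from each block of $\lceil C\log(m/g)\rceil$ steps. Let $\eta=1/\lceil1000m/g\rceil$ and start from $v=e_1$. For each retained transition, compute

$$w=(I-J)v,\qquad v'=w+\eta m\,w_{u'}e_u.\tag{5}$$

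Divide $v'$ by $\|v'\|_\infty$ if it is nonzero. Obtain the next $v$ by rounding each entry, independently and without bias, to an adjacent multiple of $\eta$.

After $\lceil12\log m/(\eta g)\rceil$ updates, record the signs of $(I-J)v$. Output the entrywise majority of $O(\log m)$ successive runs.

# 4 Theory

Three lemmas lead to the lower bounds. All proofs are in Appendix A.

## 4.1 Structure of the Hard Networks

**Lemma 1** (Margin and Eigengap). *For suitable $c_0$ and $C_0$, a planted pair is regular with probability at least $1/2$, and the network (3) lies in $\mathcal L(m,\Delta)$. If $K=1$ and $g\ge\Delta/\sqrt p$, it lies in $\mathcal L(m,\Delta,g)$.*

## 4.2 Response of a Bounded Memory

Fix a deterministic $S$-bit algorithm with $S\ge m$, and put

$$T=\max\{1,mp/S\}\le p,\qquad\nu=p^2\log_2p,\qquad b=m\nu/p.$$

Cut the walk into blocks of $b$ steps. A *configuration* is the memory state together with the current vertex.

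Define a reference chain $P^\gamma$ by making two changes in (3): set $B^\gamma$ to zero, and set to zero the entries of $z$ on the variables of gadget $\gamma$. This chain does not depend on $(x^\gamma,B^\gamma)$.

**Lemma 2** (Linear Response). *Fix the network, a block and its initial configuration. Let $\mu$ and $\mu_\gamma$ be the laws of the final configuration $\omega$ under $P$ and $P^\gamma$. There are matrices $A_\gamma(\omega)\in\mathbb R^{k\times p}$, not depending on $(x^\gamma,B^\gamma)$, with $\|A_\gamma(\omega)\|_F\le1/6$ and the following properties. Writing $\psi=\langle A_\gamma,B^\gamma\rangle$,*

$$\mathbb E_{\mu_\gamma}\Big[\Big(\frac{d\mu}{d\mu_\gamma}-1-\psi\Big)^2+\psi^4\Big]\le C\nu\big(g^2+\epsilon^2p^{-3}\log^5p\big),\tag{6}$$

$$\frac1K\sum_{\gamma}\mathbb E_{\mu_\gamma}\|A_\gamma\|_F^2\le\frac{C\nu\epsilon^2}{T}.\tag{7}$$

The memory constraint enters only through (7).

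## 4.3 Finding the Kernel Vector by Linear Measurements

A *measurement strategy* adaptively chooses matrices $V_1,\dots,V_L$ with $\|V_\ell\|_F\le1$. It observes $\langle V_\ell,B\rangle$ plus independent standard Gaussian noise, and outputs $\widehat x\in\{\pm1\}^p$.

**Lemma 3** (Energy Lower Bound). *Let $\kappa=2^{-15}$. For a planted pair and any measurement strategy,*

$$\mathbb P\Big[\,|\langle\widehat x,x\rangle|\ge p/2\ \text{ and }\ \sum_\ell\|V_\ell\|_F^2\le\kappa p^2\Big]\le e^{-p/50}.$$

Within this budget a strategy can learn parts of $B$ very accurately. The proof shows that, for almost every $x$, those parts still leave most of $Bx$ undetermined.

## 4.4 Memory and Sample Complexity of Network Partition

**Theorem 1** (Memory–Sample Tradeoff). *There are absolute constants $c,\Delta_0,m_0>0$ with the following property. Let $m\ge m_0$ be a power of two, $0<\Delta\le\Delta_0$ and $S\ge m$. Every $S$-bit algorithm that solves $\mathcal L(m,\Delta)$ needs*

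$$n\ge c\,\frac m{\Delta^2}\,\max\Big\{1,\ \frac{m\cdot\min\{m,\Delta^{-1/3}\}}S\Big\}.$$

**Theorem 2** (Necessity of the Eigengap). *Suppose in addition that $0<g\le\Delta\le m^{-3}$. Every $S$-bit algorithm that solves $\mathcal L(m,\Delta,g)$ needs*

$$n\ge c\,\min\Big\{\frac m{g^2},\ \frac m{\Delta^2}\max\Big\{1,\frac{m^2}S\Big\}\Big\}.$$

The next two statements hold for all large $m$. They show that Theorem 2 is tight, up to logarithms, for both small and unrestricted memory.

**Proposition 3** (Batch Rate). *The estimator (4) solves $\mathcal L(m,\Delta)$ with $n=O(m/\Delta^2)$. With $n=O(m\log m/\Delta^2)$ it recovers the partition exactly, with probability tending to one. It uses $\widetilde O(m\min\{m,\Delta^{-2}\})$ bits.*

**Proposition 4** (Hebbian Rate). *On $\mathcal L(m,\Delta,g)$, the iteration of Section 3.3 recovers the partition exactly, with probability tending to one. It uses $\widetilde O(m/g^2)$ transitions and $O(m\log(m/g))$ bits.*

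Proposition 4 is a finite-precision variant of known analyses of Oja's rule [7, 10]. We include it to certify tightness in our model.

# 5 Examples

## 5.1 A Quadratic Memory Requirement

Take $\Delta=m^{-3}$ and $g=\Delta m^{-\delta}$, with $0<\delta<1/2$ fixed. Write $n_0=m/\Delta^2$. The optimal trajectory length on $\mathcal L(m,\Delta,g)$ is as follows.

| Memory $S$ | Trajectory length |
|---|---|
| $Cm\log m\le S\le m^{2-2\delta}$ | $\widetilde\Theta(m^{2\delta}n_0)$, attained by (5) |
| $m^{2-2\delta}\le S\le m^2$ | $\Omega(n_0m^2/S)$ |
| $S\ge Cm^2\log m$ | $\Theta(n_0)$, attained by (4) |

Thus raising the memory from nearly linear to $m^{2-2\delta}$ gains at most logarithmic factors. Raising it to the size of the transition matrix gains a polynomial factor.

## 5.2 Short Trajectories

A polynomial separation also occurs for walks of nearly linear length. On $\mathcal L(m,m^{-0.03})$, the batch estimator needs $O(m^{1.06})$ transitions. By Theorem 1, every algorithm with $\widetilde O(m)$ bits needs $\widetilde\Omega(m^{1.07})$.

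# 6 Conclusions and Discussions

The $O(mr)$ storage of [17] cannot be combined with the optimal sample complexity of network partition, even for $r=2$. We compare this conclusion with the closest work known to us.

**(1)** The lower bounds for low-rank chains [18] and block Markov chains [13] do not restrict memory, so they cannot separate online from batch methods. **(2)** For distinguishing one cluster from two by random-walk queries, [14] proves that memory times time is $\Omega(m)$. That bound is vacuous in our range $S\ge m$. **(3)** Superlinear memory bounds are known for correlation detection [4], for tensor PCA and non-Gaussian component analysis [5, 11], and for planted structures [6]. There the observations are fresh high-dimensional samples. Here each observation is a single vertex, and all observations concern one fixed matrix, parts of which the algorithm can learn accurately.

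Two gaps remain. Our quadratic bound assumes $\Delta\le m^{-3}$. Some polynomial restriction is necessary, because Proposition 3 uses subquadratic memory once $\Delta\ge m^{-1/2+\delta}$, but we do not know the right exponent. We also have no matching algorithm for the middle row of the table.

## References

[1] Arias-Castro, E., Candès, E. J., and Davenport, M. (2013). On the fundamental limits of adaptive sensing. *IEEE Transactions on Information Theory*.

[2] Bandeira, A. S., Kunisky, D., and Wein, A. S. (2020). Computational hardness of certifying bounds on constrained PCA problems. *ITCS*.

[3] Barnes, L. P., Han, Y., and Özgür, A. (2020). Lower bounds for learning distributions under communication constraints via Fisher information. *JMLR*.

[4] Dagan, Y. and Shamir, O. (2018). Detecting correlations with little memory and communication. *COLT*.

[5] Dudeja, R. and Hsu, D. (2024). Statistical-computational trade-offs in tensor PCA and related problems via communication complexity. *Annals of Statistics*.

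[6] Garg, S., Hastings, J., Pabbaraju, C., and Sharan, V. (2026). A unified approach to memory-sample tradeoffs for detecting planted structures. *arXiv:2603.00770*.

[7] Jain, P., Jin, C., Kakade, S. M., Netrapalli, P., and Sidford, A. (2016). Streaming PCA: Matching matrix Bernstein and near-optimal finite sample guarantees for Oja's algorithm. *COLT*.

[8] Kacham, P. and Woodruff, D. P. (2023). Lower bounds on adaptive sensing for matrix recovery. *arXiv:2311.17281*.

[9] Kemeny, J. G. and Snell, J. L. (1960). *Finite Markov Chains*. Van Nostrand.

[10] Kumar, S. and Sarkar, P. (2023). Streaming PCA for Markovian data. *NeurIPS*.

[11] Pensia, A., Gupta, D., Verchand, K. A., Sharan, V., and Vedantam, A. Memory-sample tradeoffs in high-dimensional statistics. *arXiv:2612.42591*.

[12] Raz, R. (2017). A time-space lower bound for a large class of learning problems. *FOCS*.

[13] Sanders, J., Proutière, A., and Yun, S.-Y. (2020). Clustering in block Markov chains. *Annals of Statistics*.

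[14] Shen, R., Zhu, X., Peng, P., and Huang, Z. (2026). Sublinear spectral clustering oracle with little memory. *arXiv:2604.14981*.

[15] Simchowitz, M., El Alaoui, A., and Recht, B. (2018). Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. *STOC*.

[16] Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*.

[17] Yang, L. F., Braverman, V., Zhao, T., and Wang, M. (2017). Online factorization and partition of complex networks from random walks. *arXiv preprint*.

[18] Zhang, A. and Wang, M. (2018). Spectral state compression of Markov processes. *arXiv:1802.02920*.

# A Proof Details

## A.1 Proof of Lemma 1

**Regularity.** The first two conditions hold with probability $1-o(1)$ by standard Gaussian bounds. For the third, fix $x$ and $y$. Let $h_\pm\le p/4$ count the minority values of $y$ on the two label classes of $x$. The projection of $y$ onto $\{\mathbf 1,x\}^\perp$ has squared norm

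$$\sum_\pm4h_\pm(1-2h_\pm/p)\ge2d_x(y).$$

The variable $\|By\|^2$ is this squared norm times a $\chi^2_k$ variable. For a small absolute $\delta$, we have $\mathbb P[\chi_k^2\le\delta k]\le(e\delta)^{k/2}\le4^{-p}$. A union bound over $y$ gives the third condition with $c_0=\delta/512$.

**Lumpability.** Since $B^\gamma\mathbf 1=B^\gamma x^\gamma=0$ and the terms with $t=\pm1$ cancel, $W$ is stochastic and $Wz=0$. Also $\Pi z=z$. Hence $P$ is symmetric and stochastic, its entries are at least $1/(4m)$, and

$$Pz=(\tfrac12+2g)z,\qquad\|P-J\|\le\tfrac12+\tfrac1{16}+2g\le\tfrac34.$$

**Margin.** Fix a balanced $y$ and put $r=Py-ay$. If $a<1/4$, every hidden vertex $u$ has $|r_u|\ge\frac14-\frac1{16}-2g\ge\frac18$. There are at least $m/4$ such vertices, so (1) holds.

Suppose that $a\ge1/4$. For $u,v$ in the same cell,

$$r_u-r_v=\tfrac1{16}\big((Wy)_u-(Wy)_v\big)-a(y_u-y_v).$$

The first term has modulus at most $1/8$. Thus $|r_u-r_v|\ge3/8$ when $y_u\ne y_v$. In all cases, $|r_u-r_v|$ is at least the modulus of the first term.

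Apply this to the disjoint pairs of checks $(\gamma,i,\pm1)$. Let $y^\gamma$ be the restriction of $y$ to the variables of gadget $\gamma$, and let $d_\gamma=d_{x^\gamma}(y^\gamma)$. Then

$$\|r\|^2\ge\frac12\Big(\frac{\epsilon}{8p}\Big)^2\sum_\gamma\|B^\gamma y^\gamma\|^2\ge\frac{c_0C_0^2\Delta^2}{128}\sum_\gamma d_\gamma.\tag{8}$$

Let $y^*\in\{\pm z,\pm\mathbf 1\}$ take a majority value of $y$ on each public cell. Let $h_\gamma$ count the public vertices of gadget $\gamma$ at which $y\ne y^*$. Matching minority vertices to distinct majority vertices of the same cell gives

$$\|r\|^2\ge\frac9{128}\sum_\gamma h_\gamma.\tag{9}$$

Choose an element of $\{\pm x^\gamma,\pm\mathbf 1\}$ nearest to $y^\gamma$. Either it equals the restriction of $y^*$, or the two differ on at least $k$ public variables. In the second case, $d_\gamma+h_\gamma\ge k=p/1024$. Summing over variables and checks,

$$\mathrm{Ham}(y,y^*)\le1025\sum_\gamma(d_\gamma+h_\gamma).$$

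Moreover $\mathrm{Ham}(y,y^*)\ge\mathrm{err}(y,z)$, because $\mathrm{Ham}(y,\pm\mathbf 1)=m/2$. So (8) and (9) imply (1) for large $C_0$ and small $\Delta$.

**Eigengap.** Let $K=1$. Write $W=W_0+R$, where $W_0$ corresponds to $B=0$. Then $\Pi R\Pi=0$, and

$$\rho:=\|R\|=\sqrt2\,\epsilon\|B\|/p\le3C_0\Delta.$$

Take a unit vector $f\perp\mathbf 1,z$. Its sums over variables and over checks are opposite, so $f^\top W_0f\le0$. With $s=\|f-\Pi f\|$,

$$-\tfrac1{16}\le f^\top Pf\le\tfrac12(1-s^2)+\tfrac3{16}\rho s\le\tfrac12+\rho^2.$$

Since $\Delta\le p^{-3}$, we have $\rho^2\le\Delta/\sqrt p\le g$. As $\lambda=\frac12+2g$, the claim follows. □

## A.2 Proof of Lemma 2

Relabel the block as $X_0,\dots,X_b$. Fix $\gamma$, let $\Gamma$ be its set of variables, and write $\mathbb E^\gamma$ and $\mathbb P^\gamma$ for the walk under $P^\gamma$. Put $\alpha=2\epsilon\log p$. By (2), $\alpha\nu=o(1)$.

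**Step 1: transition counts.** Let $N$ count the steps with an endpoint in $\Gamma$. Let $N_{ij}$ count the steps, in either direction, between $(\gamma,j)$ and $(\gamma,i,\pm1)$.

The chain $P^\gamma$ is symmetric and stochastic with entries at least $1/(4m)$. After $s$ steps it is therefore within $(3/4)^s$ of uniform in total variation. From any start, its expected number of visits to a set $U$ at times $0,\dots,q$ is at most $(q+1)|U|/m+4$.

It follows that any $m/p$ consecutive steps contribute $O(1)$ to $N$ in expectation. Any $mp$ consecutive steps contribute $O(1)$ to $N_{ij}$, because each relevant transition has probability $O(1/p)$.

Suppose such a count has mean at most an integer $M$ from every start. By Markov's inequality and the strong Markov property, it reaches $2Mq$ with probability at most $2^{-q}$. Its exponential moment at some absolute $\theta>0$ is thus at most $2$. Multiplying over sub-blocks gives

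$$\mathbb E^\gamma e^{\theta N}\le2^\nu,\qquad\mathbb E^\gamma e^{\theta N_{ij}}\le p.$$

Jensen's inequality also gives $\mathbb E^\gamma e^{\theta N/\nu}\le2$. Define

$$\mathcal E_\gamma=\{N\le C_1\nu,\ \max_{i,j}N_{ij}\le C_1\log p\}.$$

For a large absolute $C_1$, we obtain

$$\mathbb P^\gamma[\mathcal E_\gamma^c]\le p^{-6},\qquad\mathbb E^\gamma[N^2e^{4\alpha N}]\le C\nu^2.\tag{10}$$

**Step 2: linearization.** Write the ratio of the transition probabilities under $P$ and $P^\gamma$ at step $s$ as $1+h_s$. Split $h_s=h_s'+h_s''$, where $h'_s$ comes from $B^\gamma$ and $h_s''$ from the last term of (3). Both perturbations have zero row sums, so both sequences are martingale differences under $P^\gamma$. They vanish unless the step touches $\Gamma$.

On a step between $u=(\gamma,j)$ and $v=(\gamma,i,t)$,

$$h_s'=\epsilon\,w_s\,t\,B^\gamma_{ij},\qquad w_s=\frac1{16pP^\gamma_{uv}}\in(0,1].$$

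The weight $w_s$ depends neither on $t$ nor on the planted pairs. On all other steps $h'_s=0$. We have $|h_s''|\le8g$ and $|h_s|,|h'_s|\le\alpha$.

Define $Z^\gamma\in\mathbb R^{k\times p}$ as follows. On $\mathcal E_\gamma$, its entry $(i,j)$ is the sum of $w_st$ over the steps counted by $N_{ij}$. Off $\mathcal E_\gamma$, it is zero. Set

$$A_\gamma(\omega)=\epsilon\,\mathbb E^\gamma[Z^\gamma\mid\omega].$$

This does not depend on $(x^\gamma,B^\gamma)$. Since $\|Z^\gamma\|_F\le C_1p\log p$, we have $\|A_\gamma\|_F\le1/6$.

Let $\Lambda_s=\prod_{q\le s}(1+h_q)\le e^{\alpha N}$ and $\Lambda=\Lambda_b$. The Burkholder–Davis–Gundy inequality bounds the fourth moment of the maximum of a centered martingale by $C$ times the second moment of its sum of squared increments. With (10), it gives

$$\mathbb E^\gamma\max_s(\Lambda_s-1)^4+\mathbb E^\gamma\Big(\sum_sh'_s\Big)^4\le C\alpha^4\nu^2.\tag{11}$$

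Now decompose

$$\Lambda-1-\epsilon\langle Z^\gamma,B^\gamma\rangle=\sum_s(\Lambda_{s-1}-1)h_s+\sum_sh_s''+\mathbf 1_{\mathcal E_\gamma^c}\sum_sh_s'.$$

The first term has second moment at most $\alpha^2\mathbb E^\gamma[N\max_s(\Lambda_s-1)^2]\le C\alpha^4\nu^2$. The second has second moment at most $Cg^2\nu$. The third has second moment at most $C\alpha^2\nu p^{-3}$. Here we used orthogonality of martingale differences, Cauchy–Schwarz, (10) and (11).

We have $d\mu/d\mu_\gamma=\mathbb E^\gamma[\Lambda\mid\omega]$ and $\alpha^2\nu\le Cp^{-3}\log^3p$. Conditional Jensen's inequality, applied to the decomposition and to (11), proves (6).

**Step 3: the memory bound.** We now work under $P$ and treat all gadgets together. Let $\mathcal F$ record the path with the coordinate $t$ of each check erased. All the events $\mathcal E_\gamma$ and weights $w_s$ are $\mathcal F$-measurable.

Each transition probability depends on at most one erased sign, through a factor $1+t\delta$ with $|\delta|\le\alpha$. Given $\mathcal F$, the signs at times $1,\dots,b$ are therefore independent, with means of modulus at most $3\alpha$. Allowing for a fixed sign at time $0$,

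$$\|\mathbb E[Z^\gamma\mid\mathcal F]\|_F\le1+3\alpha C_1\nu\le2.$$

Stack the matrices $Z^\gamma$ into one vector $Z$, of dimension at most $mp$, and put $\widetilde Z=Z-\mathbb E[Z\mid\mathcal F]$. Each sign occurs in at most two steps, and each coordinate collects at most $C_1\log p$ steps. By Hoeffding's lemma, every unit projection of $\widetilde Z$ is subgaussian given $\mathcal F$, with variance proxy $\sigma^2=2C_1\log p$.

Consequently, on an event of conditional probability $\pi$, the conditional mean of $\widetilde Z$ has squared norm at most $2\sigma^2\log(1/\pi)$. Let $\mathcal G$ be generated by $\mathcal F$ and $\omega$. Averaging over the at most $m2^S\le4^S$ configurations gives

$$\mathbb E\|\mathbb E[\widetilde Z\mid\mathcal G]\|^2\le CS\log p.$$

The left side is also at most $mp\sigma^2$. Hence

$$\sum_\gamma\mathbb E\|\mathbb E[Z^\gamma\mid\mathcal G]\|_F^2\le C\min\{S,mp\}\log p\le CK\nu/T.\tag{12}$$

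It remains to return to $P^\gamma$. With $\bar\Lambda=\mathbb E^\gamma[\Lambda\mid\mathcal G]$, Bayes' rule gives

$$\mathbb E^\gamma[Z^\gamma\mid\mathcal G]=\bar\Lambda\,\mathbb E[Z^\gamma\mid\mathcal G]-\mathbb E^\gamma[(\Lambda-1)Z^\gamma\mid\mathcal G].$$

All terms vanish off $\mathcal E_\gamma$, and $\bar\Lambda\le2$ on it. By (11),

$$\mathbb E^\gamma\|\mathbb E^\gamma[Z^\gamma\mid\mathcal G]\|_F^2\le4\,\mathbb E\|\mathbb E[Z^\gamma\mid\mathcal G]\|_F^2+C\alpha^2\nu p^2\log^2p.$$

The last term is $o(1)$, whereas $\nu/T\ge1$. Jensen's inequality and (12) give (7). □

## A.3 Proof of Lemma 3

Put $u=x/\sqrt p$. Replacing $V_\ell$ by $V_\ell(I-\mathbf 1\mathbf 1^\top/p)$ does not increase its norm, so we may assume that the measured matrix is $G(I-uu^\top)$. Fix the strategy's random coins. Make it choose $V_\ell=0$ from the moment it would exceed the budget $\kappa p^2$.

Let $\mathbb P_x$ be the law of the observations given $x$. Let $\mathbb Q$ be their law when $G$ itself is measured. Thus $\mathbb P_x$ is $\mathbb Q$ conditioned on $Gu=0$.

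**Step 1: the likelihood ratio.** Regard matrices as vectors and put $H_\ell=\sum_{s\le\ell}V_s\otimes V_s$. Under $\mathbb Q$, the posterior of $G$ after $\ell$ observations is Gaussian with covariance $(I+H_\ell)^{-1}$. The posterior covariance $\Sigma_{\ell,x}$ of $Gu$ is therefore given by

$$\xi^\top\Sigma_{\ell,x}\xi=\big\langle\xi u^\top,(I+H_\ell)^{-1}\xi u^\top\big\rangle.$$

For these observations, $d\mathbb P_x/d\mathbb Q$ is the posterior density of $Gu$ at zero divided by its prior density there. Hence

$$\frac{d\mathbb P_x}{d\mathbb Q}\le e^{\phi_\ell(x)},\qquad\phi_\ell(x)=-\tfrac12\log\det\Sigma_{\ell,x}.\tag{13}$$

The sequence $\phi_\ell(x)$ starts at zero and is nondecreasing. Its increments are at most $k$, since $I+H_\ell\preceq2(I+H_{\ell-1})$.

**Step 2: a fixed design.** We claim that, for any fixed $H_L$ of trace at most $\kappa p^2$ and a uniform $x\in\mathcal X$,

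$$\mathbb P[\phi_L(x)>2k]\le e^{-28k}.\tag{14}$$

For $j\ge0$, let $F_j$ project onto the eigenvectors of $H_L$ with eigenvalue above $2^j$. Its rank is at most $\kappa p^22^{-j}$, so at most $2\log_2p$ of these projections are nonzero.

The quadratic form $\xi\mapsto\sum_{i\le p}\|F_j(\xi e_i^\top)\|_F^2$ on $\mathbb R^k$ has trace $\operatorname{rank}F_j$. Let $U_j$ be the span of its eigenvectors with eigenvalue at most $p/16$. Then

$$\operatorname{codim}U_j\le16\kappa p2^{-j}=k2^{-j-1}.$$

For a unit $\xi\in U_j$, write $\|F_j(\xi x^\top)\|_F^2=x^\top Mx$. Here $0\preceq M\preceq I$ and $\operatorname{tr}M\le p/16$. Let $x$ be uniform on the whole cube and let $\zeta$ be a standard Gaussian vector. Then

$$\mathbb Ee^{x^\top Mx/4}=\mathbb Ee^{\langle\zeta,M^{1/2}x\rangle/\sqrt2}\le\mathbb Ee^{\zeta^\top M\zeta/4}=\det(I-M/2)^{-1/2}\le e^{p/32}.$$

Thus $x^\top Mx>p/4$ has probability at most $e^{-p/32}=e^{-32k}$.

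Restricting to $\mathcal X$ costs a factor of at most $4^k(p+1)$. Take a union bound over $j$ and over a $1/4$-net of the unit sphere of $U_j$, of size at most $9^k$. Since $\log36<4$, outside an event of probability $e^{-28k}$ we have

$$\|F_j(\xi u^\top)\|_F\le\tfrac43\cdot\tfrac12=\tfrac23\quad\text{for all }j\text{ and all unit }\xi\in U_j.$$

For these $\xi$, it follows that $\xi^\top\Sigma_{L,x}\xi\ge\frac{5/9}{1+2^j}\ge2^{-j-2}$. So at most $k2^{-j-1}$ eigenvalues of $\Sigma_{L,x}$ lie below $2^{-j-2}$. Summing over scales,

$$-\log_2\det\Sigma_{L,x}\le2k+\sum_{j\ge0}k2^{-j-1}=3k.$$

This proves (14).

**Step 3: adaptivity.** Apply (13) at the first time that $\phi_\ell(x)$ exceeds $2k$. At that time it is at most $3k$, so

$$\mathbb P_x[\phi_L(x)>2k]\le e^{3k}\,\mathbb Q[\phi_L(x)>2k].$$

The law $\mathbb Q$ does not depend on $x$. By (14), the right side averages over $x$ to at most $e^{-25k}$.

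On the complementary event, the final likelihood ratio is at most $e^{2k}$. For a fixed $\widehat x$, Hoeffding's inequality shows that at most a fraction $2e^{-p/8}4^k(p+1)$ of $\mathcal X$ satisfies $|\langle\widehat x,x\rangle|\ge p/2$. The total success probability is thus at most $2e^{-25k}\le e^{-p/50}$. □

## A.4 Proofs of Theorems 1 and 2

We prove the following claim for a small absolute $c>0$.

> If $\Delta/\sqrt T\le g\le\Delta$ and $n\le cm/g^2$, then every $S$-bit algorithm achieves $\mathrm{err}(\widehat z,z)\le m/32$ with probability at most $1/5$ on the random network (3).

By Lemma 1 and $p>D/4$, the choice $g=\Delta/\sqrt T$ gives Theorem 1. In Theorem 2 we have $p=m/2$ and $K=1$. Build the network with $\max\{g,\Delta/\sqrt T\}$ in place of $g$. Since $T\le p$, Lemma 1 places it in $\mathcal L(m,\Delta,g)$, and the claim gives the stated bound.

To prove the claim, fix the algorithm's random string. Since $b\le cm/\Delta^2$ for large $p$, we may pad the walk with ignored steps so that $n=Lb\le2cm/g^2$. Then

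$$L\nu g^2\le2cp,\qquad L\nu\epsilon^2\le2cC_0^2Tp^2.\tag{15}$$

Let $\omega_0,\dots,\omega_L$ be the configurations at the block boundaries. The law of $\omega_0$ does not depend on the network.

**Step 1: simulation.** Fix $\gamma$ and condition on all other planted pairs. A measurement strategy for $B^\gamma$ can generate configurations as follows. Given the current configuration, it computes $\mu_\gamma$ and $A_\gamma$ from Lemma 2. It draws $\omega',\omega''$ independently from $\mu_\gamma$ and measures with

$$V=\sqrt{2\pi}\,\big(A_\gamma(\omega')-A_\gamma(\omega'')\big),\qquad\|V\|_F\le1.$$

With probability $1/2$ it moves to $\omega'$ regardless of the observation. Otherwise it moves to $\omega'$ if the observation is positive, and to $\omega''$ if not. At the end it outputs the restriction $\widehat z^\gamma$ of the algorithm's answer to the variables of gadget $\gamma$.

Let $\Phi$ be the standard normal distribution function. Relative to $\mu_\gamma$, the simulated configuration has density

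$$f(\omega)=\tfrac12+\mathbb E_{\omega''}\Phi\big(\sqrt{2\pi}(\psi(\omega)-\psi(\omega''))\big)\ge\tfrac12.$$

Uniformly in $s$, we have $\Phi(\sqrt{2\pi}s)=\frac12+s+O(s^2)$. Therefore

$$f=1+\psi-\mathbb E_{\mu_\gamma}\psi+O\big(\psi^2+\mathbb E_{\mu_\gamma}\psi^2\big).$$

Also, $-\mathbb E_{\mu_\gamma}\psi$ is the mean of $d\mu/d\mu_\gamma-1-\psi$. Bounding relative entropy by the $\chi^2$ divergence and applying (6),

$$\mathrm{KL}(\mu\,\|\,f\mu_\gamma)\le2\,\mathbb E_{\mu_\gamma}\Big(\frac{d\mu}{d\mu_\gamma}-f\Big)^2\le C\nu\big(g^2+\epsilon^2p^{-3}\log^5p\big).$$

Now use the chain rule, (15) and $T\le p$. The true and simulated laws of $(x^\gamma,B^\gamma,\omega_0,\dots,\omega_L)$ satisfy

$$\mathrm{KL}(\mathbb P_{\rm true}\,\|\,\mathbb P_{\rm sim})\le Ccp+C\log^5p.\tag{16}$$

**Step 2: one gadget.** Let $\mathrm{cost}_\gamma$ be the sum over blocks of $4\pi\,\mathbb E_{\mu_\gamma}\|A_\gamma\|_F^2$, evaluated at the successive initial configurations. Define

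$$\mathcal A_\gamma=\big\{|\langle\widehat z^\gamma,x^\gamma\rangle|\ge p/2,\ \ \mathrm{cost}_\gamma\le\kappa p^2/4\big\}.$$

In the simulation, each summand of the cost bounds the conditional mean of $\|V_\ell\|_F^2$. Since $e^s\le1+2s$ on $[0,1]$,

$$\mathbb E_{\rm sim}\exp\Big(\sum_\ell\|V_\ell\|_F^2-2\,\mathrm{cost}_\gamma\Big)\le1.$$

Thus the probability that $\mathcal A_\gamma$ holds and the energy exceeds $\kappa p^2$ is at most $e^{-\kappa p^2/2}$.

The strategy is defined for every $B^\gamma$, and conditioning on regularity at most doubles probabilities. Lemma 3 therefore gives

$$\mathbb P_{\rm sim}[\mathcal A_\gamma]\le2e^{-p/50}+e^{-\kappa p^2/2}\le e^{-p/60}.$$

By (16) and data processing, for small $c$ and large $p$,

$$\mathbb P_{\rm true}[\mathcal A_\gamma]\le\frac{Ccp+C\log^5p+\log2}{p/60}\le\frac1{10}.\tag{17}$$

**Step 3: all gadgets.** By (7) and (15), on every true run the average of $\mathrm{cost}_\gamma$ over $\gamma$ is at most $Ccp^2$. For small $c$ this is at most $\kappa p^2/16$. Hence at most $K/4$ gadgets violate the cost condition.

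Suppose that $\mathrm{err}(\widehat z,z)\le m/32$. A gadget that violates the overlap condition contributes more than $p/4$ errors, so there are at most $K/4$ such gadgets. At least $K/2$ of the events $\mathcal A_\gamma$ then hold. By (17) and Markov's inequality, this has probability at most $1/5$. □

## A.5 Proof of Proposition 3

The fundamental matrix $F=\sum_{s\ge0}(P^s-J)$ has norm at most $4$. The mean hitting time of $v$ from $u$ is thus $m(F_{vv}-F_{uv})\le8m$. Each window of $16m$ steps contains a departure from $v$ with conditional probability at least $1/2$. There are $8N$ windows, so $v$ has fewer than $2N$ successors with probability at most $e^{-N}$. Call such a vertex *deficient*.

Generate the walk by drawing in advance an independent sequence of successors for every vertex. Let $E_i=\widehat P_i-P$, and let $E_i^*$ be the same matrix computed from the full sequences. They agree outside the deficient rows.

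For a fixed sign vector $y$, the entries of $E_i^*y$ are independent, centered and subgaussian with variance proxy $1/N$. Hence $\mathbb E\exp(N\|E_i^*y\|^2/4)\le2^{m/2}$. Take a union bound over $y$, and apply Markov's inequality to the number of deficient vertices. With probability at least $0.8$,

$$\max_{i,y}\|E_iy\|^2\le8m/N+40me^{-N}\le48m/N.$$

Let $(y,a)$ minimize (4) and put $r=Py-ay$. Comparison with $(z,\lambda)$ gives

$$\|r\|^2\le|\langle r,(E_1+E_2)y\rangle|+|\langle E_1y,E_2y\rangle-\langle E_1z,E_2z\rangle|.\tag{18}$$

So $\|r\|^2\le Cm/N$. By (1), taking $N$ to be a large multiple of $\Delta^{-2}$ proves the first assertion.

For exact recovery, take $N$ to be a large multiple of $\Delta^{-2}\log m$. With probability tending to one, no vertex is deficient, so we may work with the independent matrices $E_i=E_i^*$.

Each is a sum of independent centered matrices of norm at most $2/N$, and both of its variance sums have norm at most $1/N$. For summands of norm at most $R$ and variance sums of norm at most $v$, the matrix Bernstein inequality [16] gives the bound $C(\sqrt{v\log m}+R\log m)$ with probability $1-m^{-2}$. Thus $\|E_i\|\le C\sqrt{\log m/N}$.

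By sign symmetry, it suffices to exclude each $y$ with $h=\mathrm{Ham}(y,z)\in[1,m/2]$. Put $\rho=C\sqrt{h\log m/N}$, with $C$ large enough that $\|E_i(y-z)\|\le\rho$. By subgaussianity and the independence of $E_1$ and $E_2$, the following hold with probability $1-O(m^{-3h})$:

- the projection of $(E_1+E_2)y$ onto $\operatorname{span}\{y,Py\}$ has norm at most $\rho$;
- $|\langle E_1(y-z),E_2y\rangle|\le\rho\|E_1(y-z)\|$;
- $|\langle E_1z,E_2(y-z)\rangle|\le\rho\|E_2(y-z)\|$.

There are at most $m^h$ vectors at distance $h$, so these bounds hold simultaneously with probability tending to one. Then (18) gives $\|r\|^2\le\rho\|r\|+2\rho^2$. Hence $\|r\|^2\le4\rho^2<\Delta^2h$, contradicting (1). □

## A.6 Proof of Proposition 4

After $s$ steps the walk is within $\sqrt m(3/4)^s$ of uniform in total variation. With failure probability tending to zero, all retained transitions can therefore be coupled to independent pairs with law $P_{uu'}/m$.

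The update (5) is homogeneous, and positive rescalings do not change signs. We may thus analyze rescaled iterates with $w_0=me_1-\mathbf 1$ and

$$w_{s+1}=\frac{I+\eta P}{1+\eta\lambda}\,w_s+\zeta_s,$$

where $\zeta_s\perp\mathbf 1$ has conditional mean zero. Since $\eta m\le1$, rounding adds variance at most $\eta^2\|w_s\|^2$ independently to each entry. For a unit $f\perp\mathbf 1$, this gives

$$\mathbb E\langle f,\zeta_s\rangle^2\le\eta^2\Big(m\sum_{u,u'}P_{uu'}f_u^2\,\mathbb Ew_{s,u'}^2+\mathbb E\|w_s\|^2\Big).$$

Summing over an orthonormal basis of $\mathbf 1^\perp$ gives $\mathbb E\|\zeta_s\|^2\le2\eta^2m\,\mathbb E\|w_s\|^2$.

Write $w_s=c_sz+y_s$ with $y_s\perp z$. Then $c_s$ is a martingale with $c_0=z_1$. Define

$$\alpha_s=\mathbb Ec_s^2,\qquad\beta_s=\mathbb E\|y_s\|^2/m,\qquad\chi_s=\|\mathbb Ey_sy_s^\top\|.$$

We have $\mathbb E\|w_s\|^2=m(\alpha_s+\beta_s)$ and $\mathbb Ew_{s,u}^2\le2(\alpha_s+\chi_s)$. The mean update contracts $y_s$ by a factor of at most $1-\eta g/2$. Therefore

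$$\begin{aligned}\alpha_{s+1}&\le\alpha_s+2\eta^2(\alpha_s+\beta_s),\\ \beta_{s+1}&\le(1-\eta g/2)\beta_s+2\eta^2m(\alpha_s+\beta_s),\\ \chi_{s+1}&\le(1-\eta g/2)\chi_s+4\eta^2m(\alpha_s+\chi_s).\end{aligned}$$

Put $\theta=\eta m/g\le10^{-3}$ and $q=1-\eta g/4$. As long as the earlier values of $\alpha_s$ are at most $2$, these recursions give

$$\beta_s\le mq^s+16\theta,\qquad\chi_s\le m^2q^s+32\theta,\qquad\alpha_s\le1+6\eta^2s+8\theta.$$

For large $m$, the last bound is at most $1+9\theta$ throughout a run, which closes the induction. At the end of the run $q^s\le m^{-3}$, so every vertex $u$ satisfies

$$\mathbb E(w_{s,u}-z_1z_u)^2\le2(\alpha_s-1)+2\chi_s\le82\theta+2/m\le1/10.$$

Each run thus returns the sign $z_1z_u$ with probability at least $9/10$. By Hoeffding's inequality and a union bound, the majority of $O(\log m)$ runs is correct at all vertices with probability tending to one. The rounded vector and the vote counters occupy $O(m\log(m/g))$ bits. □
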